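# Sharp Bounds on the Value of Recall for Sellers in an Online Auction

Claude

*Autonomous unpublished manuscript*

In Guo's model of an online auction, bids follow a random walk, waiting is costly, and the seller has a reserve price. A rejected bid is lost, and the optimal rule is memoryless. How much more could the seller earn if earlier bids could be recalled? Suppose that the waiting cost is linear and exceeds the drift, and that bidding opens at the reserve. We prove that recall multiplies the expected gain over the reserve by at most 4 if the steps are symmetric or, more generally, stochastically smaller than their negatives. The constant is sharp, and in the same class we find the exact guarantee for a seller who may hold $k$ bids. For arbitrary integrable steps the ratio is unbounded, and we determine it within a factor of 4 from the seller's two thresholds.

In this class, Guo's driftless Brownian formula is the pointwise infimum of all value functions with a given upper threshold. We prove the same for discounted geometric random walks, under an analogous condition on the steps. We also show that every nonconstant random walk, started uniformly in an interval, leaves through the farther end with probability at least 1/4.

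Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; K.4.4 [**Computers and Society**]: Electronic Commerce

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Gambler's ruin, optimal stopping, prophet inequalities, recall

## 1. INTRODUCTION

An auction platform must decide how long a bid remains binding. Take a carrier selling space on a freight route. If quotes expire at once, the carrier must accept or lose each one as it arrives. If they remain binding, the carrier can return to the best quote, but the customers must wait. In between, the platform could let the carrier put a few quotes on hold. To choose among these designs, one needs to know what recall is worth, preferably without a detailed model of the bids.

Guo [2002] studied the first design, with either a linear waiting cost or a discount factor. For Brownian bids, Guo obtained closed-form solutions in which the seller waits until the current bid leaves an interval $(a,b)$. That article ends by asking about other bid distributions and about rejected bidders who return. We ask how far the memoryless optimum can be improved when old bids remain available and the steps have a general distribution.

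For Brownian bids, the answer follows by comparing known formulas. Full recall was solved by Dubins and Schwarz [1988] for linear cost and zero drift, and by Shepp and Shiryaev [1993] for discounting. Urgun and Yariv [2022] study a related search model, and Dai et al. [2003] study options with finitely many reset rights. With linear cost and zero drift, recall multiplies the gain by exactly 4. We show that this is the worst case in a large class of walks. Our proofs use no formula for the value function. Such formulas are scarce in two-sided problems with jumps (see [Mordecki and Oliú Eguren 2019]).

The closest distribution-free results that we know concern walks with no waiting cost. Darling et al. [1972] proved that, with negative drift, a stopping rule obtains a fraction $1/e$ of the expected overall maximum, and that this is sharp. Klass [1989] treated centered walks with a deadline, and Kleer et al. [2026] treated sellers who know the distribution only through samples. Without a cost there is no lower threshold, and a seller with recall does as well as a prophet. With a cost, the problem is two-sided, and the benchmark is itself an optimal stopping value. Theorem 3 covers this case and contains the inequality of Darling et al. as a limit.

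Section 2 sets up the two problems. Section 3 gives the extremal examples and the matching bounds, and Section 4 gives the seller's algorithms. Section 5 states an open question. The main proofs are in the appendices.

## 2. MATHEMATICAL FORMULATION

### 2.1 Random Walk Models

In the *additive model*, the reserve is normalized to 0 and the bid at time $t=0,1,\dots$ is $x+S_t$. Here $S_t$ is a sum of $t$ independent copies of an integrable variable $\xi$ with mean $\theta$. Each step costs $r$, and we assume throughout that
$$\max(0,\theta)<r<E\xi^+. \tag{1}$$

In the *geometric model*, the reserve is 1 and the bid is $x\Pi_t$, where $\Pi_t$ is a product of $t$ independent copies of $W>0$. The discount factor is $\beta\in(0,1)$, and we assume throughout that
$$\beta EW<1<\beta E\max(1,W). \tag{2}$$

The left inequalities make the values finite. If the right inequalities fail, stopping at once is optimal even with recall.

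Some results need a further condition. We say that $\xi$ *leans down* if
$$\Pr(\xi\ge z)\le\Pr(\xi\le -z)\quad\text{for all real }z. \tag{3}$$
This includes every symmetric variable plus a nonpositive drift. We say that $W$ *leans down* if
$$E[W;\,W\ge z]\le\Pr(W\le 1/z)\quad\text{for all }z>0. \tag{4}$$
For lognormal $W$, and for Guo's binomial walk $W\in\{u,1/u\}$, condition (4) holds exactly when $EW\le1$.

*Remark 1.* Allaart [2012] uses condition (3) in the problem of predicting the maximum of a walk. Equality in (4) is put-call symmetry [Fajardo and Mordecki 2006].

### 2.2 Problem Formulation

A seller with $k$ *holds* selects bids at stopping times $\tau_1\le\dots\le\tau_k$. At time $\tau_k$, the seller takes the best of these bids and the reserve. All suprema below are over bounded stopping times.

**Problem A.** Compare
$$V_k(x)=\sup E\big[\max(0,x+S_{\tau_1},\dots,x+S_{\tau_k})-r\tau_k\big]$$
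with the value under full recall,
$$V_\infty(x)=\sup E\big[\max_{t\le\tau}(x+S_t)^+-r\tau\big].$$

**Problem B.** Compare
$$G_k(x)=\sup E\big[\beta^{\tau_k}\max(1,x\Pi_{\tau_1},\dots,x\Pi_{\tau_k})\big]$$
with
$$G_\infty(x)=\sup E\big[\beta^\tau\max_{t\le\tau}\max(1,x\Pi_t)\big].$$

Guo's problems are $V=V_1$ and $G=G_1$. Write $v_k=V_k(0)$ and $g_k=G_k(1)$ for the values when bidding opens at the reserve, and put $v_0=0$, $g_0=1$. The following facts are proved in Appendix A.

**PROPOSITION 1.**

1. *$V$ is convex, and there are finite $a<0<b$ such that $V(x)>x^+$ exactly on $(a,b)$. Moreover, $V_k(x)=V(x+v_{k-1})$ and $V_\infty(x)=V(x+b)$. In particular, $v_k=V(v_{k-1})$ and $v_\infty=b$.*
2. *$G$ is convex, and there are $0<a<1<b<\infty$ such that $G(x)>\max(1,x)$ exactly on $(a,b)$. Moreover, $G_k(x)=G(xg_{k-1})$, $g_k=G(g_{k-1})$, and $g_\infty=b$.*

Thus the memoryless seller's upper threshold equals the value of full recall. We regard this as routine: it is close to the restart interpretation of the Gittins index [Katehakis and Veinott 1987] and to the recursions for reset options. The work lies in bounding $V$ and $G$ from below.

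*Remark 2.* A prophet is too strong a benchmark once waiting is costly. For fair steps $\pm1$ and $r\uparrow1/2$, the seller's gain tends to 0, while $E\sup_t(S_t-rt)\ge1/4$.

## 3. EXAMPLES AND LOWER BOUNDS

### 3.1 Problem A

For Brownian motion with zero drift and variance $\sigma^2$, Guo's free boundary problem has thresholds $\pm b$, where $b=\sigma^2/(4r)$. Its solution is
$$Q_b(x)=\begin{cases}(x+b)^2/(4b),&|x|\le b,\\ x^+,&|x|>b.\end{cases}$$
Iterating $Q_b$ from 0 gives the numbers $bq_k$, where
$$q_0=0,\qquad q_{k+1}=(1+q_k)^2/4.$$
So $q_1=1/4$ and $q_2=25/64$. The numbers $\sqrt{q_k}$ form the sequence of Moser [1956]. With $d_k=1-q_k$, we have $1/d_{k+1}=1/d_k+1/(4-d_k)$. Hence $q_k\ge k/(k+4)$ and $1-q_k\sim4/k$.

One might guess that $k$ holds always secure a fraction $q_k$ of the full-recall gain. The first example below shows that no larger fraction is possible. The second shows that some condition on the steps is needed.

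**PROPOSITION 2.**

1. *Let $\xi=\pm1$ with equal probabilities, and let $r=1/(4n+2)$ for an integer $n\ge1$. Then $b=-a=n$ and $v_\infty/v_1=(4n+2)/(n+1)$. For each $k$, $v_k/v_\infty\to q_k$ as $n\to\infty$.*
2. *Let $\xi$ be integrable, with $|\xi|\ge1$ and $p=\Pr(\xi>0)\in(0,1)$. Let $r=E\xi^+-p(1-p)$. Then $a=p-1$, $b=p$, and*
$$v_\infty/v_1=1/(1-p)=1+b/|a|.$$

PROOF. Both cases satisfy (1). We apply the verification criterion of Lemma 8.

For part 1, let $f(x)=(2n+1)^{-1}\sum_{j=-n}^n(x-j)^+$. Then $f\ge x^+$, with strict inequality exactly on $(-n,n)$. Also,
$$Ef(x+\xi)-f(x)=r\sum_{j=-n}^n(1-|x-j|)^+\le r,$$
with equality on $[-n,n]$. So $V=f$ and $v_1=n(n+1)/(4n+2)$. Since $V(nx)/n\to Q_1(x)$ uniformly, the iterates converge too.

For part 2, let $f(x)=\max(0,\ px+p(1-p),\ x)$. One step from $[p-1,p]$ lands where $f$ equals the reward. On this interval, therefore,
$$Ef(x+\xi)-r=px+E\xi^+-r=f(x).$$
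The left side is nondecreasing and 1-Lipschitz, so it is at most $f$ elsewhere. Hence $V=f$. ∎

In part 2, the step may take just two values, with mean zero or with negative mean. So the value of recall is unbounded even for two-point walks with nonpositive drift.

The next theorem says that recall is very valuable exactly when the upper threshold is much farther from the reserve than the lower one.

**THEOREM 3.** *Let $\xi$ be any step satisfying (1). Put $c=\min(|a|,b)$ and $\rho=\max(|a|,b)/c$. Then*
$$c\cdot\max\Big(\frac14,\ \frac1e-\frac2{\sqrt\rho}\Big)\ \le\ v_1\ \le\ \frac{|a|\,b}{|a|+b}. \tag{5}$$
*Consequently,*
$$1+\frac b{|a|}\ \le\ \frac{v_\infty}{v_1}\ \le\ 4\max\Big(1,\frac b{|a|}\Big). \tag{6}$$

By Proposition 2, the left side of (6) is attained for every value of $b/|a|$, and the constant 4 cannot be lowered.

When the steps lean down, the Brownian guess is correct for every $k$.

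**THEOREM 4.** *Assume (1) and (3). Then $V\ge Q_b$ everywhere, where $b$ is the upper threshold of $V$. For every $k\ge1$ and every opening bid $x\ge0$,*
$$V_k(x)\ge q_k\,V_\infty(x).$$
*No $q_k$ can be increased, even for fair steps $\pm1$.*

Both theorems are proved in Appendix B. Some restriction on the opening bid is necessary, since $V(a)=0<V_\infty(a)$.

*Remark 3.* Suppose $\theta<0$ and $0<E\sup_tS_t<\infty$, and let $r\downarrow0$. Then $b=v_\infty\uparrow E\sup_tS_t$ and $v_1\uparrow\sup_\tau ES_\tau^+$. Also $a\to-\infty$, because for each $x$ there is a $t$ with $E(x+S_t)^+>0$. So (5) gives $\sup_\tau ES_\tau^+\ge e^{-1}E\sup_tS_t$, the inequality of Darling et al. [1972].

### 3.2 Problem B

Given $b>1$, let $\nu>1/2$ be the unique solution of $\nu\tanh(\nu\ln b)=1/2$. Define
$$R_b(x)=\begin{cases}\sqrt{bx}\;\dfrac{\cosh(\nu\ln x)}{\cosh(\nu\ln b)},&1/b\le x\le b,\\[2mm] \max(1,x),&\text{otherwise.}\end{cases}$$
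This is Guo's solution for a driftless geometric Brownian motion with upper threshold $b$. Its exponents are $\gamma_0,\gamma_1=\frac12\pm\nu$. Binomial walks come arbitrarily close to it.

**PROPOSITION 5.** *For every $b>1$ there is a sequence of binomial models satisfying (2) and (4), each with $g_\infty=b$, whose value functions converge uniformly to $R_b$.*

PROOF. Put $\ell=\ln b$, $\delta=\ell/n$, and $u=e^\delta$. Let $W=u$ with probability $1/(1+u)$, and $W=1/u$ otherwise. Then $EW=1$. By continuity, there is $\nu_n>1/2$ with
$$\cosh(\nu_n(\ell+\delta))=e^{\delta/2}\cosh(\nu_n\ell).$$
Put $\beta=\cosh(\delta/2)/\cosh(\nu_n\delta)<1$ and $\phi(x)=\sqrt{bx}\cosh(\nu_n\ln x)/\cosh(\nu_n\ell)$.

Then $\beta E\phi(xW)=\phi(x)$, and $\phi(x)=\max(1,x)$ at $x=u^{\pm n}$ and $x=u^{\pm(n+1)}$. The function $\ln\cosh(\nu_ns)-s/2$ is strictly convex and has equal values at $\ell$ and $\ell+\delta$. Hence $\phi(x)>\max(1,x)$ on $(1/b,b)$.

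Let $f$ interpolate $\phi$ linearly between the points $u^j$ with $|j|\le n$, and let $f=\max(1,x)$ elsewhere. Both $f(x)$ and $\beta Ef(xW)$ are affine between consecutive powers of $u$. At $u^j$, the second function equals $f$ if $|j|\le n$, and equals $\beta f$ otherwise. Lemma 8 gives $G=f$. In particular $G(1)>1$, so (2) holds.

Finally, the mean value theorem gives $\nu_n\tanh(\nu_ns_n)=1/2$ for some $s_n\in(\ell,\ell+\delta)$. So $\nu_n\to\nu$ and $f\to R_b$ uniformly. ∎

No model that leans down does worse. The proof is in Appendix C.

**THEOREM 6.** *Assume (2) and (4), and let $b=g_\infty$. Then $G\ge R_b$ everywhere. Hence $g_k$ is at least the $k$th iterate of $R_b$ at 1. In particular,*
$$g_1\ \ge\ \sqrt{b\,\big(1-1/(4\nu^2)\big)}.$$
*These bounds are best possible for every $b>1$ and every $k$.*

For example, $b=\sqrt3$ gives $\nu=1$. If recall is worth about 73% above the reserve in such a model, then the memoryless seller obtains at least 13.9% above it.

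## 4. ALGORITHMS FOR SELLERS WITH LIMITED RECALL

By Proposition 1, the memoryless thresholds also serve a seller with $k$ holds. Besides a counter, the seller remembers only the best price $l$ secured so far.

```
ALGORITHM HOLD A(k)
  l = 0
  for i = k, k-1, ..., 1
    wait until z = (current bid) - l + v[i-1] is outside (a,b)
    if z <= a then sell at price l and halt
    otherwise hold the current bid and set l to it
  sell at price l
```

Algorithm HOLD B is the same, starting from $l=1$ and using $z=g_{i-1}\cdot(\text{current bid})/l$.

The exit time from $(a,b)$ has finite mean, and it attains $V$ (respectively $G$) by optional sampling. Induction on $k$ then shows that the algorithms earn $V(x+v_{k-1})$ and $G(xg_{k-1})$, so they are optimal.

Under the hypotheses of Theorem 4, HOLD A earns a fraction $1-\varepsilon$ of the full-recall gain with $\lceil4/\varepsilon\rceil$ holds. By Proposition 2, $(4-o(1))/\varepsilon$ holds are necessary in the worst case.

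## 5. CONCLUDING REMARKS

For bids that lean down, Guo's driftless formulas give the exact worst-case relation between selling with and without recall.

Theorem 3 suggests a stronger statement for Problem A. For an arbitrary step, is $V$ always at least the value function of the Brownian problem whose drift and cost give the same two thresholds? We have proved this for symmetric steps, and at $x=0$ for all steps with $|a|=b$. We have not proved it in general. It would give the exact upper bound in (6) for each value of $b/|a|$. Auctions with a deadline are also outside the scope of our results.

## APPENDIX A. OPTIMAL STOPPING FACTS

**LEMMA 7 (Minimum principle).** *Let $\eta$ be a real random variable that is not almost surely 0, let $0<\lambda\le1$, and let $I$ be a bounded interval. Suppose that a Borel function $f$ is bounded below, is nonnegative outside $I$, and satisfies $f(x)\ge\lambda Ef(x+\eta)$ on $I$. Then $f\ge0$.*

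PROOF. The negative part satisfies $f^-(x)\le\mathbf 1_I(x)Ef^-(x+\eta)$. By iteration, $f^-(x)$ is at most $\sup f^-$ times the probability that the walk with step $\eta$ stays in $I$ for $n$ steps. This probability tends to 0. ∎

Write $\mathcal Cf(x)=Ef(x+\xi)-r$ in Problem A and $\mathcal Cf(x)=\beta Ef(xW)$ in Problem B. Let $\pi$ be the reward, $x^+$ or $\max(1,x)$. We use two standard consequences of backward induction and monotone convergence [Chow et al. 1971]. The value function is the least $f$ with $f\ge\pi$ and $f\ge\mathcal Cf$, and it satisfies $f=\max(\pi,\mathcal Cf)$.

**LEMMA 8.** *Let the walk be nonconstant, and let $f$ be continuous with $f\ge\max(\pi,\mathcal Cf)$. Suppose that $f=\mathcal Cf$ on a compact interval of the state space, and $f=\pi$ outside it. Then $f$ is the value function.*

PROOF. The value lies between $\pi$ and $f$. Apply Lemma 7 to the value minus $f$, using logarithmic coordinates in Problem B. ∎

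PROOF OF PROPOSITION 1. *Thresholds.* Both values are suprema of convex functions.

In Problem A, the derivative of $Q_m$ lies in $[0,1]$ and is $1/(2m)$-Lipschitz. Hence, for large $m$,
$$EQ_m(x+\xi)-Q_m(x)\le\theta^++E\min\big(\xi^2/(4m),|\xi|\big)<r.$$
So $x^+\le V\le Q_m$. Since $V(0)\ge E\xi^+-r>0$, convexity gives the thresholds. It also shows that $V$ is nondecreasing and 1-Lipschitz.

In Problem B, $G(x)\le1+x$. So $\mathcal CG(x)\le\beta+x\beta EW$, which is less than $\pi(x)$ for small $x$ and for large $x$. Since $G(1)>1$, convexity again gives the thresholds. By its definition, $G(x)$ is nondecreasing and $G(x)/x$ is nonincreasing.

*Holds.* We use induction on $k$, the case $k=1$ being trivial. Conditioning at $\tau_1$ shows that $V_k$ is the value of a single stopping problem with reward
$$\Phi(y)=y^++V_{k-1}(\min(y,0)).$$
For $y\ge0$ this is $y+v_{k-1}$, and for $y<0$ it is $V(y+v_{k-2})$. Since $v_{k-1}=V(v_{k-2})\ge v_{k-2}$, in both cases
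$$(y+v_{k-1})^+\le\Phi(y)\le V(y+v_{k-1}).$$
The two outer rewards have the same stopping value $V(x+v_{k-1})$, so $V_k(x)$ equals it.

The sequence $v_k$ increases to the least fixed point of $V$, which is $b$. Also $V_k\uparrow V_\infty$, because $N+1$ holds imitate any full-recall rule that stops by time $N$.

In Problem B the reward is $\Phi(y)=\max(1,y)\,G_{k-1}(\min(y,1))$. It lies between $\max(1,yg_{k-1})$ and $G(yg_{k-1})$, and the same argument applies. ∎

By continuity, $V=\mathcal CV$ and $G=\mathcal CG$ on the respective closed intervals $[a,b]$. By dominated convergence, these identities may be differentiated from the right on $[a,b)$ and from the left on $(a,b]$.

## APPENDIX B. PROOFS OF THEOREMS 3 AND 4

### B.1 An Inequality for the Gambler's Ruin

**LEMMA 9.** *Let $\xi$ take both signs with positive probability, with no moment assumption. Let $F(x)$ be the probability that $x+S_t$ first leaves $[0,L)$ on the right, and put $\bar F=1-F$. For all real $x$ and $0<y<L$,*
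$$\frac{F(x)}{F(L-y)}+\frac{\bar F(x+y)}{\bar F(y)}\ge1. \tag{7}$$
*For $0<c\le L/2$,*
$$\int_0^cF+\int_c^{2c}\bar F\ \ge\ \frac c2. \tag{8}$$

With $c=L/2$, inequality (8) says that a walk started uniformly leaves through the farther end with probability at least 1/4. For a nonconstant monotone walk this probability is 1/2. Inequality (7) is a two-barrier analogue of the "new worse than used" property of geometric sums, and hence of the maximum of a walk (see [Brown 1990]).

PROOF. The function $F$ is nondecreasing. It equals 0 on $(-\infty,0)$ and 1 on $[L,\infty)$. On $[0,L)$ we have $0<F<1$ and $F(x)=EF(x+\xi)$.

As a function of $x$, the left side of (7) satisfies the same mean value equation on $[0,L-y)$. For $x<0$ its second term is at least 1. For $x\ge L-y$ its first term is at least 1. Lemma 7 now proves (7).

For $y<2c$, inequality (7) remains true with $F(L-y)$ replaced by the smaller number $F(2c-y)$. We use this version three times. Put
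$$p=F(c),\qquad M=\max(p,1-p),\qquad w(t)=F(t+c)-F(t).$$
For $0<t<c$, the choices $(x,y)=(c,t)$ and $(x,y)=(c-t,t)$ give
$$w(t)\le p\,\frac{\bar F(t)}{F(2c-t)},\qquad w(c-t)\le(1-p)\,\frac{F(2c-t)}{\bar F(t)}.$$
Multiplying, we get $w(t)w(c-t)\le M(1-M)$.

The choice $y=c$ gives $F(x)+\bar F(x+c)\ge1-M$, that is, $w(x)\le M$ for all $x$. Therefore $(M-w(t))(M-w(c-t))\ge0$, and
$$M\big(w(t)+w(c-t)\big)\le M^2+w(t)w(c-t)\le M.$$
Integrating over $t$ yields $\int_0^cw\le c/2$, which is (8). ∎

### B.2 Proof of Theorem 3

The upper bound in (5) follows from convexity, since $V(a)=0$ and $V(b)=b$.

For the lower bound, consider replacing $(\xi,r)$ by $(-\xi,r-\theta)$. This preserves (1), and by Wald's identity it changes $V(x)$ into $x+V(-x)$. It thus preserves $v_1$ and exchanges $|a|$ and $b$. After this change, if needed, and a rescaling, we may assume that $a=-1$ and $b=\rho$, so that $c=1$.

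Put $L=1+\rho$. By (1), $\xi$ takes both signs. The right derivative $V'_+(a+x)$ has the same exterior values and the same mean value equation as the function $F$ of Lemma 9. By Lemma 7 the two coincide. Hence, with $D(y)=\int_y^\infty\bar F$,
$$D(0)=1,\qquad\int_0^1F=D(1)=v_1.$$
Inequality (8) gives $2v_1\ge1/2$, the first lower bound.

For the second, note that $\bar F(t)\le1/t$, because $D(0)=1$. For $0<y\le1$, inequality (7) therefore implies
$$\bar F(x+y)\ \ge\ \bar F(y)\big(\bar F(x)-\bar F(L-y)\big)\ \ge\ \bar F(y)\big(\bar F(x)-1/\rho\big).$$
Integrate over $0\le x\le T$, where $T=\sqrt\rho$. This gives
$$D(y)-D(T+y)\ \ge\ \bar F(y)-D(T)-T/\rho.$$
Since $D(T)-D(T+y)\le1/T$, we obtain $\bar F(y)\le D(y)+\varepsilon$ with $\varepsilon=2/\sqrt\rho$. So $e^y(D(y)+\varepsilon)$ is nondecreasing on $[0,1]$, and $v_1=D(1)\ge1/e-\varepsilon$.

Finally, (6) follows from (5) and $v_\infty=b$. ∎

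### B.3 Proof of Theorem 4

Put $L=b-a$ and
$$K(s)=1-V'_+(b-s),\qquad H(s)=V'_-(a+s).$$
Both functions are nondecreasing, vanish for $s\le0$, and equal 1 for $s>L$. On $(0,L]$ we have $K(s)=EK(s-\xi)$ and, by (3),
$$H(s)=EH(s+\xi)\le EH(s-\xi).$$
Lemma 7 gives $K\ge H$.

We claim that $K$ is subadditive on $(0,\infty)$. Fix $y>0$ and let
$$f(z)=K(y)+K(z)-K(y+z).$$

- On $(0,L-y]$, we have $f(z)=Ef(z-\xi)$.
- For $z\le0$, monotonicity gives $f(z)\ge0$.
- For $z>L-y$, we have $b-z<a+y$, so $f(z)=K(y)-V'_+(b-z)\ge K(y)-H(y)\ge0$.

Lemma 7 proves the claim.

Let $B(s)=\int_0^sK=V(b-s)-(b-s)$. Integrating $K(s)\le K(y)+K(s-y)$ over $0<y<s$ gives $sK(s)\le2B(s)$. Hence $B(s)/s^2$ is nonincreasing. Since $B(2b)=V(-b)+b\ge b$, it follows that $B(s)\ge s^2/(4b)$ on $[0,2b]$. For $|x|\le b$, this says
$$V(x)\ge x+\frac{(b-x)^2}{4b}=Q_b(x).$$
For $|x|>b$ the inequality is trivial.

By induction, $v_k\ge bq_k$. For $x\ge0$, convexity of $Q_b$ then gives
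$$V_k(x)\ge Q_b(x+bq_{k-1})\ge bq_k+x\sqrt{q_k}\ge q_k(x+b)=q_kV_\infty(x).$$
Sharpness follows from Proposition 2. ∎

## APPENDIX C. PROOF OF THEOREM 6

We follow B.3, with an inequality for a Wronskian in place of subadditivity.

Put $L=\ln(b/a)$. Let $j_\pm(x)=G(x)-xG'_\pm(x)$ be the intercepts of the one-sided tangents to $G$. They lie in $[0,1]$ and are nonincreasing. Moreover, $j_+(x)\ge j_-(x')$ when $x<x'$. With $x=be^{-s}$, define
$$A(s)=\frac{G(x)}x,\qquad P(s)=G'_+(x),\qquad A'(s)=A(s)-P(s)=\frac{j_+(x)}x.$$
The function $A$ is locally Lipschitz, and $A'$ is its derivative outside a countable set. The function $A'$ is nondecreasing and $P$ is nonincreasing. For $s\le0$ we have $P=1$ and $A'=0$. For $s>L$ we have $P=0$ and $A'=e^s/b$.

On $(0,L]$, all three functions are fixed by the operator
$$\mathcal Tf(s)=\beta E[Wf(s-\ln W)].$$
Lemma 7 applies to $\mathcal T$, with $\lambda=\beta EW$ and with the law of $-\ln W$ reweighted by $W/EW$.

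*Step 1: Comparing the two ends.* Let $J(s)=j_-(ae^s)$. It agrees with $P$ outside $(0,L]$, and $J(s)=\beta EJ(s+\ln W)$ on $(0,L]$.

Integrating (4) over level sets gives $E[Wf(-\ln W)]\le Ef(\ln W)$ for every bounded, nonnegative, nonincreasing $f$. So $\mathcal TJ\le J$ on $(0,L]$, and Lemma 7 gives $J\ge P$.

*Step 2: The Wronskian inequality.* Fix $y>0$ and let
$$f(z)=e^yA'(z)-P(y)A'(y+z)+A'(y)P(y+z).$$

- On $(0,L-y]$, we have $f=\mathcal Tf$.
- For $z\le0$, we have $A'(y+z)\le A'(y)$ and $P(y+z)\ge P(y)$, so $f(z)\ge0$.
- For $z>L-y$, we have $be^{-z}<ae^y$, so
$$f(z)=\frac{e^{y+z}}b\big(j_+(be^{-z})-P(y)\big)\ge\frac{e^{y+z}}b\big(J(y)-P(y)\big)\ge0.$$

By Lemma 7, $f\ge0$. Since $A=P+A'$, this reads
$$A(y)A'(y+z)-A'(y)A(y+z)\le e^yA'(z).$$
Put $\psi(s)=e^{-s/2}A(s)$ and $\psi'(s)=e^{-s/2}(A'(s)-A(s)/2)$. Then $\psi>0$ and $\psi(0)=1$. For $0<y<s$,
$$\psi(y)\psi'(s)-\psi'(y)\psi(s)\le\psi'(s-y)+\tfrac12\psi(s-y). \tag{9}$$

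*Step 3: Integration.* Put $\ell=\ln b$. By the definition of $\nu$,
$$\Psi(s):=\frac{\cosh(\nu(\ell-s))}{\cosh(\nu\ell)}=\cosh(\nu s)-\frac{\sinh(\nu s)}{2\nu}.$$
For $s>0$, define the positive continuous functions
$$I_1(s)=\int_0^s\psi(y)\sinh(\nu(s-y))\,dy,\qquad I_2(s)=\int_0^s\psi(y)\cosh(\nu(s-y))\,dy.$$
Multiply (9) by $\sinh(\nu(s-y))$ and integrate by parts over $0<y<s$. The result is
$$\psi'(s)I_1-\nu\psi(s)I_2+\psi(s)\sinh(\nu s)\ \le\ \psi(s)\sinh(\nu s)-\nu\int_0^s\Psi\psi.$$
Since $\Psi''=\nu^2\Psi$, we have
$$\nu\Psi(y)=\nu\Psi(s)\cosh(\nu(s-y))-\Psi'(s)\sinh(\nu(s-y)).$$
Hence $\nu\int_0^s\Psi\psi=\nu\Psi(s)I_2-\Psi'(s)I_1$. The difference $\Delta=\psi-\Psi$ therefore satisfies
$$\Delta'(s)\le\nu\,\frac{I_2(s)}{I_1(s)}\,\Delta(s).$$
It follows that $\Delta(s)\exp\big(\nu\int_s^{2\ell}I_2/I_1\big)$ is nonincreasing on $(0,2\ell]$. Its value at $2\ell$ is $G(1/b)-1\ge0$. So $\psi\ge\Psi$ on $[0,2\ell]$.

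Since $\psi(s)=G(x)/\sqrt{bx}$, this says that $G\ge R_b$ on $[1/b,b]$. Elsewhere the inequality is trivial. The bounds on $g_k$ follow from $g_k=G(g_{k-1})$ and the monotonicity of $G$. Proposition 5 shows that they are best possible. ∎
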